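# SHARP LIMITS ON POSTERIOR PROBABILITIES IN A COMPOSITIONAL MODEL FOR SINGLE-CELL RNA-SEQ DATA

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Single-cell experiments divide tissues into ever more subtypes, and a change in a gene's expression between two conditions may reflect only a change in how common those subtypes are. Ma, Korthauer, Kendziorski and Newton built the scDDboost method on this observation [1]. Suppose a gene is expressed at one level in a set $S$ of subtypes and at another level elsewhere. It is equivalently distributed exactly when $S$ has the same aggregate frequency in both conditions. Given the gene's pattern, its local false discovery rate is the posterior probability of that equality.

For a fixed number $K$ of subtypes, [1] finds that these probabilities are consistent under a double Dirichlet prior, except on a thin set where the constraints of different partitions cross. One might hope that a better prior would make them reliable everywhere. We determine how much any such repair can achieve when $K$ is large.

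Fix $0<c<1$, let $K\to\infty$, and allow up to $K^{cK}$ cells per condition, with subtype labels and gene patterns known. Our two main conclusions concern the worst case over the frequencies and over $S$.

First, a posterior that estimates the frequencies uniformly well must assign some *true* equality an expected probability of at most $K^{-(1-c)/2+o(1)}$. With at least $K^2$ cells, this applies to every prior having a uniform component of non-negligible weight, whatever spikes it carries.

Second, no posterior, accurate or not, can separate exact equality from a shift of size $\gamma\le1/10$ by more than $22\gamma+K^{-(1-c)/2+o(1)}$ in expected probability. A separation of $\gamma/40$ is already available from $17/\gamma^2$ cells. For fixed $\gamma$, superexponentially many further cells therefore gain only a constant factor.

Both bounds hold for every rule that reports a probability distribution on the frequencies. Within that class, the exponent $(1-c)/2$ and the order $\gamma$ are exact.

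Logical coherence of simultaneous tests is an old subject [2, 3]. The false confidence theorem [4] shows that continuous belief distributions favor suitably chosen false statements. Here the hypotheses are fixed in advance, and the prior may put mass on all of them. Our closest mathematical antecedents are the ill-conditioned matrices of Håstad [5] and Alon and Vu [6]. They yield about $K$ equalities that nearly hold but cannot all hold, which forces some marginal probability below roughly $1-1/K$. To force a probability toward zero, we need approximate equalities of which *almost none* can hold together. We construct them with ideas from locally testable codes and probabilistically checkable proofs [7, 8, 9]. Khot and Moshkovitz used such proofs to study the computational hardness of real linear equations [10]. In the opposite direction, cube vertices very near a hyperplane can be placed on one when they form a large fraction of the cube [11, 12].

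## 2. Modeling

**2.1. Cells, subtypes, and two-level genes.** We observe the subtype labels of $n$ independent cells from each of two conditions. Labels lie in $[K]=\{1,\dots,K\}$ and have probability vectors $\phi$ and $\psi$. Write
$$\theta=(\phi,\psi),\qquad \delta=\phi-\psi,\qquad \|\theta-\theta'\|=\|\phi-\phi'\|_1+\|\psi-\psi'\|_1,$$
and let $\hat\theta=(\hat\phi,\hat\psi)$ hold the empirical frequencies. For a vector $v$, put $v(S)=\sum_{k\in S}v_k$, and let $v^+,v^-$ be its positive and negative parts.

Let $S$ be a nonempty proper subset of $[K]$. If a gene has expression distribution $f$ on $S$ and $f'\ne f$ elsewhere, its distributions in the two conditions differ by $\delta(S)(f-f')$. It is thus equivalently distributed precisely on
$$A_S=\{\theta:\delta(S)=0\}.$$
This is the set $A_\pi$ of [1] for $\pi=\{S,S^c\}$. When the gene's pattern is known, Algorithm 1 of [1] takes the posterior probability of $A_S$ as its local false discovery rate.

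**2.2. Reports.** A *report* $R$ assigns to each data set a probability distribution $R(\cdot\mid\text{data})$ on $\theta$. Bayes posteriors are reports, even if the prior depends on $n$ and $K$. So are empirical Bayes, tempered and variational posteriors, and averages of these. Given the labels, expression data carry no further information on $\theta$, so allowing $R$ to use them changes nothing below.

The expected local false discovery rate is
$$L(\theta,S)=E_\theta\,R(A_S\mid\text{data}).$$
We measure estimation and discrimination by
$$\operatorname{miss}(R)=\sup_\theta E_\theta\,R\big(\{\theta':\|\theta'-\theta\|>1/4\}\mid\text{data}\big),$$
$$\operatorname{gap}_\gamma(R)=\inf_{\theta,S:\ \delta(S)=0}L(\theta,S)\;-\sup_{\theta,S:\ |\delta(S)|\ge\gamma}L(\theta,S).$$

Each hypothesis is easy to test by itself. By Hoeffding's inequality, the scores $1[\,|\hat\phi(S)-\hat\psi(S)|<\gamma/2\,]$ have gap at least $1-4e^{-n\gamma^2/4}$ for every $K$. The limits below arise because a report's scores must come from a single distribution.

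## 3. Operating Characteristics

**3.1. Null genes.**

**Theorem 1.** *Fix $0<c<1$ and $\eta>0$. For all sufficiently large $K$, every $n\le K^{cK}$ and every report $R$, there are $S$ and $\theta\in A_S$ with*
$$L(\theta,S)\le \operatorname{miss}(R)+K^{-(1-c)/2+\eta}.$$

**Corollary 1.** *Fix $0<c<1$ and $\eta>0$. Let $K$ be sufficiently large and $K^2\le n\le K^{cK}$. Suppose the prior mixes the uniform law on $\theta$, with weight at least $e^{-n/500}$, and any other law. Then its posterior has $L(\theta,S)\le K^{-(1-c)/2+\eta}$ for some $S$ and $\theta\in A_S$.*

The double Dirichlet prior with $\alpha_k=1$ and equal partition weights qualifies: its one-block component is uniform and has weight at least $K^{-K}$. Taking $\eta<(1-c)/2$ and applying Markov's inequality, the null gene in Corollary 1 is declared differentially distributed with probability tending to one, at any fixed positive threshold.

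**3.2. Null genes versus shifted genes.** Giving up accurate estimation helps very little.

**Theorem 2.** *Fix $0<c<1$ and $\eta>0$. For all sufficiently large $K$, every $n\le K^{cK}$, every $0<\gamma\le1/10$ and every report $R$,*
$$\operatorname{gap}_\gamma(R)\le 22\gamma+K^{-(1-c)/2+\eta}.$$

**3.3. Reports that attain the bounds.**

**Theorem 3.**

*(a) If $0<\gamma\le1/10$ and $n\ge17/\gamma^2$, some report has $\operatorname{gap}_\gamma\ge\gamma/40$.*

*(b) Fix $0<c\le1$ and $\eta>0$. For sufficiently large $K$ and $n\ge K^{cK}$, some report has $\operatorname{miss}(R)\le e^{-K}$ and*
$$L(\theta,S)\ge K^{-(1-c)/2-\eta}\ \text{ whenever }\delta(S)=0,\qquad L(\theta,S)\le e^{-K}\ \text{ whenever }|\delta(S)|\ge2^{-K}.$$

*(c) For fixed $c>1$, statement (b) holds with $1-o(1)$ in place of $K^{-(1-c)/2-\eta}$.*

Part (b) shows that the exponent in Theorem 1 is exact. Table 1 combines Theorems 2 and 3.

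| Cells per condition | Shift $\gamma$ | Best gap over all reports |
|---|---|---|
| $17/\gamma^2\le n\le K^{cK}$, $0<c<1$ | fixed, at most $1/10$ | between $\gamma/40$ and $22\gamma+o(1)$ |
| $n=\lfloor K^{cK}\rfloor$, $0<c<1$ | $K^{-g}$, $g>0$ | $K^{-\min\{g,\,(1-c)/2\}+o(1)}$ |
| $n\ge K^{cK}$, $c>1$ | at least $2^{-K}$ | $1-o(1)$ |

TABLE 1. Optimal discrimination as $K\to\infty$, with $c$ and $g$ fixed.

Parts (b) and (c) use Algorithm 1, a randomized form of Dirichlet's pigeonhole argument. Preserving linear relations by Diophantine approximation is an idea of Frank and Tardos [13]. An *isolating subset* of $[w]$ is drawn by choosing $h$ uniformly from $\{1,\dots,\lceil\log_2w\rceil+1\}$ and keeping each element independently with probability $2^{-h}$.

> **Algorithm 1** Randomized rounding
>
> **Input:** empirical frequencies $\hat\theta$; integers $H\ge1$ and $J_0\ge0$
>
> **Output:** one draw from the report
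>
> 1. Let $\hat\delta$ be the first $K-1$ entries of $\hat\phi-\hat\psi$. Draw $U$ uniformly from $[0,1)^{K-1}$.
> 2. For $q=1,\dots,KH^K$, set $y_q=4^Kq\hat\delta+U \bmod 1$. Group the indices by the grid cube of side $1/H$ containing $y_q$.
> 3. Draw $q$ uniformly, and let $q'$ be its cyclic successor in its group. If $q'=q$, return $\hat\theta$.
> 4. Set $\lambda=4^K(q'-q)$, $e=y_{q'}-y_q$ and $p=\lambda\hat\delta-e\in\mathbb Z^{K-1}$.
> 5. Independently draw an isolating subset $V$ of $[K-1]$ and a uniform integer $J\in[-J_0,J_0]$. Set $p'=p+J1_V$, and append a $K$th entry that makes its sum zero.
> 6. Set $\zeta=p'/\lambda-(\hat\phi-\hat\psi)$. Return $(\hat\phi+\zeta^+,\ \hat\psi+\zeta^-)/(1+\|\zeta\|_1/2)$.

## 4. Theoretical issues

**4.1. Equalities that nearly hold but can rarely hold together.** The lower bounds rest on a statement about subset sums. Put $m=\lfloor K/\log K\rfloor$. Given a set $T$ of $m$ coordinates, call a vector *dense* if more than $m/10$ of its entries in $T$ are nonzero.

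**Theorem 4.** *Fix $0<c<1$ and $\eta>0$. For all sufficiently large $K$ there are a set $T\subset[K]$ of size $m$ and a parameter $\theta^*$, with all entries at least $1/(3K)$ and $\delta^*_k=1/(2m)$ on $T$. There are also random nonempty proper subsets $S_0$ and $S_\gamma$, $0<\gamma\le1/10$, of $[K]$ such that:*

*(i) always $|\delta^*(S_0)|\le K^{-cK/2-2}$ and $\delta^*(S_\gamma)\ge\gamma$;*

*(ii) every dense $v\in\mathbb R^K$ has $P(v(S_0)=0)\le K^{-(1-c)/2+\eta}$;*

*(iii) every other $v$ has $P(v(S_0)=0)\le P(v(S_\gamma)=0)+22\gamma+22/m$.*

By (i), data from $\theta^*$ are compatible with each equality $\delta(S_0)=0$. By (ii), no parameter near $\theta^*$ satisfies more than a small share of them.

The construction starts from the polynomial equation
$$(\Lambda-u)B(u)=1.$$
It has no solution, as one sees by putting $u=\Lambda$. Yet when $\Lambda$ is huge, a truncated geometric series solves it very accurately at small integers $u$. We store a multivariate version of $B$ on a grid, where low degree can be checked locally. At each of about $K^{1-c}$ grid points, an Alon–Vu matrix on about $K^c$ subtypes multiplies by $\Lambda$.

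The approximate solution has error near $K^{-cK/2}$. Every dense vector, however, fails a substantial share of the local checks. One subset can combine nearly $K^{1-c}$ disjoint checks, and the Littlewood–Offord inequality then gives the exponent $(1-c)/2$.

**4.2. Scope of the obstruction.** The failure is not confined to the exceptional set of [1]. The function $L(\cdot,S)$ is continuous. Applying Theorem 1 with $\eta/2$ therefore gives its conclusion on a relatively open subset of $A_S$. That subset contains parameters satisfying no other nontrivial partition constraint.

Nor does it help to tailor the prior to the genes actually present.

**Proposition 1.** *Theorems 1 and 2 remain true when $S$ is restricted to a list of at most $2K^4$ sets. The list depends only on $K,c,\eta,\gamma$, so the report may be chosen with knowledge of it.*

Theorem 4 is proved in Appendices A–C, the statistical lower bounds in Appendix D, and Theorem 3 in Appendix E.

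## 5. Discussion

A single posterior on subtype frequencies lets all genes share information. It also requires their null probabilities to be jointly realizable, and we have measured the cost of that requirement. For a fixed small shift, separate tests need a number of cells that does not depend on $K$. A report needs $K^{(1+o(1))K}$ cells before its worst-case gap approaches one.

The results are worst-case and asymptotic. They make no numerical claim about the values $K\le9$ used in [1], and they do not conflict with calibration on average over the prior. They concern the size of the reported probabilities, and Theorem 3(b) shows that ranking genes can remain possible.

Two questions are left open. The reports in Theorem 3 are not shown to be Bayes posteriors, so exact posteriors might do worse than Table 1. Also, our matching bounds concern two-level genes. The lower bounds apply to any method covering all partitions, but patterns with more levels may be harder still.

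## Appendix A

We first build a multiplier whose errors are easy to detect. Call a homogeneous linear equation *simple* if its coefficients lie in $\{0,\pm1\}$. Its *residual* is the difference of its two sides.

**Lemma 1.** *An equation $\sum c_iz_i=0$ with integers $|c_i|<2^r$ can be expanded into at most $2r$ simple equations, using at most $2r$ new variables, which together imply it. For any $z$, the new variables can be given values of size at most $\sum|c_iz_i|$ so that every residual has size at most $|\sum c_iz_i|$.*

*Proof.* Write $c_i=\sum_{l<r}2^lc_{il}$, where the $c_{il}$ are the binary digits of $|c_i|$ times its sign. Set $h_0=h_r=h'_r=0$ and impose
$$h_l=h_{l+1}+h'_{l+1}+\sum_ic_{il}z_i\quad(0\le l<r),\qquad h'_l=h_l\quad(0<l<r).$$
Summing with weights $2^l$ recovers the original equation. The values $h_l=h'_l=\sum_i\operatorname{sign}(c_i)\lfloor|c_i|/2^l\rfloor z_i$, $0<l<r$, satisfy all equations except possibly the one with $l=0$. Its residual has size $|\sum c_iz_i|$. □

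For large $w$, an isolating subset $V$ of $[w]$ satisfies
$$P(|V\cap Z|=1)\ge\frac1{20\log w}\qquad\text{for every nonempty }Z\subseteq[w].\tag{1}$$
Indeed, one value of $h$ has $1/4<|Z|2^{-h}\le1/2$, and given that value the probability is at least $1/8$.

We use the following theorem of Alon and Vu [6]: among invertible $w\times w$ matrices with entries in $\{0,1\}$, the largest absolute value of an entry of the inverse is $w^{(1/2+o(1))w}$.

**Lemma 2.** *For large $w$ there are a number $\Lambda$ with $|\Lambda|=w^{(1/2+o(1))w}$ and a system of $O(w)$ simple equations in $(1+o(1))w$ variables, including an input and an output. There is a distribution on the equations such that:*

*(a) every input $\beta$ extends to an exact solution with output $\Lambda\beta$ and all variables of size at most $2w^2|\Lambda\beta|$;*

*(b) every assignment whose output is not $\Lambda$ times its input violates a random equation with probability at least $(\log w)^{-6}$.*

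*Proof.* Take an extremal matrix $A$, and let $\Lambda=(A^{-1})_{j_0i_0}$ be an entry of largest size. The *basic equations* are $(Az)_i=\beta\,1[i=i_0]$ for $i\in[w]$. The output is $z_{j_0}$.

Draw $M=\lceil w/\log^2w\rceil$ independent isolating subsets of $[w]$. Fix a nonempty $Z$. By (1) and Chernoff's bound, at least $M/(40\log w)$ of them meet $Z$ exactly once, except with probability $\exp(-M/(160\log w))$. Only $\exp(O(w/\log^4w))$ sets $Z$ have size at most $w/\log^5w$. We may therefore fix subsets that work for all such $Z$.

For each subset, add up the basic equations it indexes and expand the sum by Lemma 1. This uses $O(M\log w)=o(w)$ new variables, and (a) follows from Lemma 1.

With probability $1/2$ choose a uniform basic equation. Otherwise choose a uniform subset and a uniform equation from its expansion. If the output is wrong, the set $Z$ of violated basic equations is nonempty. When $|Z|>w/\log^5w$, the first choice gives (b). Otherwise a fraction at least $1/(40\log w)$ of the sums contain exactly one violated equation and so fail. Each has a violated equation among the $O(\log w)$ in its expansion, which again gives (b). □

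## Appendix B

We now build the local checks. By induction on $d$, a nonzero polynomial in $d$ variables, of degree at most $(1-\rho)\ell$ in each, is nonzero on at least a fraction $\rho^d$ of $[\ell]^d$. We call this the *grid bound*.

The next lemma is the tensor test of [7, 8]. We reproduce Viderman's argument because we need it over the reals and with unequal degrees. All lines, planes and hyperplanes of the grid are axis-parallel.

**Lemma 3.** *Fix $d\ge2$ and $0<\rho<1$. Let $1\le\kappa_i\le(1-\rho)\ell$ be integers and let $f:[\ell]^d\to\mathbb R$. Call a line in direction $i$ bad if $f$ is not a polynomial of degree less than $\kappa_i$ on it. Let $\alpha$ be the fraction of two-dimensional planes containing a bad line. Then $f$ agrees, outside a fraction $O_{d,\rho}(\alpha)$ of the grid, with a polynomial of degree less than $\kappa_i$ in each $u_i$.*

*Proof.* For $d=2$, either $\alpha=1$ or interpolation gives exact agreement. Let $d\ge3$. Induction gives each of the $d\ell$ hyperplanes $H$ a polynomial $g_H$ of the required degrees. The average fraction of disagreement with $f$ is $O(\alpha)$.

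Join two nonparallel hyperplanes if their polynomials differ on their intersection. By the grid bound they then differ at $(\rho\ell)^{d-2}$ or more points, and at each of these one of them disagrees with $f$. Hence there are $O(\alpha\ell^2)$ edges.

Suppose $H$ and $H'$ are joined. Take a line in $H\cap H'$ through a point where $g_H\ne g_{H'}$. The two polynomials differ at $\rho\ell$ or more points of that line. The hyperplane perpendicular to the line at any such point is joined to $H$ or to $H'$. Thus every edge has an endpoint of degree at least $\rho\ell/2$. Deleting these $O(\alpha\ell)$ vertices removes all edges.

We may assume that fewer than $\rho\ell$ vertices are deleted, since otherwise $\alpha$ is bounded below and the claim is trivial. Interpolate in $u_1$ between the polynomials of $\kappa_1$ surviving hyperplanes $\{u_1=\text{const}\}$, obtaining $g$. On a surviving $H=\{u_2=\text{const}\}$, the polynomials $g$ and $g_H$ agree at $\kappa_1$ values of $u_1$, and so coincide. At least $\kappa_2$ such hyperplanes survive. It follows in the same way that $g=g_H$ on every surviving $H=\{u_1=\text{const}\}$. Therefore $g$ and $f$ differ on a fraction $O(\alpha)$ of the grid. □

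Fix $a,\rho\in(0,1)$ and an integer $d\ge\max\{14,4/a\}$. Implied constants may depend on these. Put
$$\ell=\lfloor K^{(1-a)/d}\rfloor,\qquad N=\ell^d,\qquad w=\lfloor(1-\rho)K/N\rfloor,\qquad\kappa=\lfloor(1-\rho)\ell\rfloor.$$
Then $w\sim(1-\rho)K^a$, $\ell^4=o(w)$ and $N\ell^2=o(m)$.

**Lemma 4.** *For large $K$ there is a system of at most $K^2$ simple equations in $(1-\rho+o(1))K$ variables. The variables include a set $T$ of size $m$, and each equation involves at most one member of $T$. There are a vector $x$ and a distribution on the equations such that:*

*(a) $x=1$ on $T$, $\sum_{k\notin T}|x_k|=o(m)$, and all residuals at $x$ have size at most*
$$\varepsilon=K^{-(a(1-\rho)^{d+1}/2+o(1))K};$$

*(b) every dense vector violates a random equation with probability at least $\ell^{-5}$;*

*(c) a random equation shares a variable with any given equation with probability at most $2d^2\ell^2/N$.*

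*Proof.* **The system.** Each *site* $u\in[\ell]^d$ owns variables $B_0(u),\dots,B_d(u)$. It also owns a copy of the multiplier of Lemma 2, with input $B_0(u)$ and output $Y(u)$.

We require $B_j$ to be constant in $u_1,\dots,u_j$ and of degree less than $\kappa$ in each other coordinate. To express this, site $u$ sets to zero the forward difference of $B_j$ at $u$ in direction $i$, whenever it fits in the grid. The difference has order $1$ if $i\le j$ and order $\kappa$ otherwise. Site $u$ also imposes
$$K^4\Big[Y(u)-u_1B_0(u)-\sum_{j=1}^{d-1}(u_{j+1}-u_j^\kappa)B_j(u)\Big]=B_d(u).\tag{2}$$
These equations have coefficients of size below $2^{\ell^2}$. Expand them by Lemma 1, giving the site $O(\ell^2)$ simple equations and new variables.

Finally, add $m$ variables $\tau_k$, $k\in T$, and the *links* $\tau_k=B_d(u)$ for all $k$ and $u$. The numbers of variables and equations are as stated.

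To draw an equation, choose a uniform site $u$. Then choose, with probability $1/3$ each, a random equation of its multiplier, a uniform one of its other expanded equations, or a uniform one of its links.

**Proof of (c).** Two equations share a variable outside $T$ only if their sites differ in at most two coordinates. The probability of sharing is therefore at most $d^2\ell^2/N+1/m$.

**Proof of (a).** Put $\Lambda_i=\Lambda^{\kappa^{i-1}}$ and
$$b_j(u)=\frac1{\Lambda_{j+1}}\prod_{i=j+1}^d\ \sum_{r=0}^{\kappa-1}\Big(\frac{u_i}{\Lambda_i}\Big)^r,\qquad0\le j\le d.$$
The geometric sum formula gives $(\Lambda_j-u_j)b_{j-1}=(\Lambda_{j+1}-u_j^\kappa)b_j$ for $1\le j\le d$. Telescoping,
$$(\Lambda-u_1)b_0-\sum_{j=1}^{d-1}(u_{j+1}-u_j^\kappa)b_j=1-u_d^\kappa\Lambda^{-\kappa^d}.$$
Set $B_j=K^{-4}b_j$ for $j<d$, and set $B_d=\tau_k=1$. Fill in the remaining variables by Lemmas 1 and 2. Only the expansions of (2) have nonzero residuals, and these have size at most $\ell^\ell|\Lambda|^{-\kappa^d}$. This is the stated $\varepsilon$, because
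$$\kappa^d\log|\Lambda|=\big(a(1-\rho)^{d+1}/2+o(1)\big)K\log K.$$

For large $K$ we have $|\Lambda|\ge2^{\ell^4}$, and so $|B_j|\le2K^{-4}/|\Lambda|$ for $j<d$. All multiplier variables then have size at most $4K^{-2}$. By Lemma 1, the other $O(N\ell^2)$ variables outside $T$ have size at most $4$. The total is $o(m)$.

**Proof of (b).** Suppose an assignment violates a random equation with probability below $\ell^{-5}$. Call a site *faulty* if $Y(u)\ne\Lambda B_0(u)$, or if (2) or one of its difference equations fails. Given a faulty site, Lemmas 1 and 2 show that the violation probability is at least a constant times $\ell^{-2}$. So a fraction $O(\ell^{-3})$ of the sites are faulty, and a fraction $O(1/\ell)$ of the planes contain a faulty site.

Every bad line contains a faulty site. By Lemma 3, each $B_j$ agrees on a fraction $1-o(1)$ of the grid with a polynomial $\tilde B_j$ of the prescribed degrees. In particular $\tilde B_d$ is a constant. The polynomial
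$$K^4\Big[(\Lambda-u_1)\tilde B_0-\sum_{j=1}^{d-1}(u_{j+1}-u_j^\kappa)\tilde B_j\Big]-\tilde B_d$$
vanishes on a fraction $1-o(1)$ of the grid. Its degree in each variable is at most $\kappa$, since $\tilde B_j$ does not involve $u_j$. By the grid bound it is identically zero.

Evaluating it at $u_i=\Lambda_i$ gives $\tilde B_d=0$. Thus $B_d(u)=0$ at a fraction $1-o(1)$ of the sites. If the assignment were dense, it would violate a fraction at least $1/10-o(1)$ of the links, contrary to our supposition. □

## Appendix C

One more lemma handles vectors that are not dense.

**Lemma 5.** *Let $v\in\mathbb R^M$ have $z\ge1$ zero entries, and let $y\in\mathbb R$. Put $q(j)=P(v(V)=y)$, where $V$ is a uniform $j$-subset of $[M]$. For $0\le j<M$,*
$$|q(j+1)-q(j)|\le\frac{2M}z\Big(\frac1{M-j}+\frac1{j+1}\Big).$$

*Proof.* Let $\mathcal E=\{v(V)=y\}$. Let $I$ count the zero entries selected by $V$, and put $D=I-|V|z/M$. Adding or removing a zero entry preserves $\mathcal E$. Counting these moves in both directions gives
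$$\frac{E_j[1_{\mathcal E}(z-I)]}{M-j}=\frac{E_{j+1}[1_{\mathcal E}I]}{j+1},$$
where the subscript is the size of $V$. Hence
$$\frac zM\big(q(j)-q(j+1)\big)=\frac{E_j[1_{\mathcal E}D]}{M-j}+\frac{E_{j+1}[1_{\mathcal E}D]}{j+1}.$$
It suffices to show that $E[1_{\mathcal E}|D|]\le2$ for every size of $V$.

Let $Z_+$ and $Z_-$ index the positive and negative entries of $v$. Put
$$D'=I-E(I\mid V\cap Z_-),\qquad D''=I-E(I\mid V\cap Z_+).$$
Then $(z+|Z_+|)D'=|Z_+|I-z|V\cap Z_+|$, and symmetrically for $D''$. Adding the two identities gives
$$(z+|Z_+|)D'+(z+|Z_-|)D''=MD,$$
so $|D|\le|D'|+|D''|$.

Condition on $V\cap Z_-$. The event $\mathcal E$ now confines $V\cap Z_+$ to an antichain. The LYM inequality [14] says that the fractions of the levels occupied by an antichain sum to at most one. Thus $\sum_iP(\mathcal E\mid I=i)\le1$.

The conditional law $p$ of $I$ is hypergeometric. It is therefore unimodal, with a mode $i^*$ within $1$ of its mean $\nu$. Consequently
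$$|i-\nu|\,p(i)\le(|i-i^*|+1)\,p(i)\le1$$
for all $i$. It follows that $E[1_{\mathcal E}|D'|]\le1$. The same holds for $D''$. □

*Proof of Theorem 4.* Choose $a\in(c,1)$, then $d\ge\max\{14,4/a\}$, then $\rho$, so that
$$\tfrac12(1-a)(1-13/d)>\tfrac12(1-c)-\eta,\qquad a(1-\rho)^{d+1}>c.\tag{3}$$
Take the system of Lemma 4.

**Disjoint checks.** Form a *frame* by drawing $s=\ell^{d-8}$ equations independently, keeping each one that shares no variable with those already kept. Fix a dense $v$. Given the past, each draw is both kept and violated by $v$ with probability at least
$$\ell^{-5}-2d^2\ell^{-6}\ge\ell^{-5}/2.$$
Put $\mu=\ell^{d-13}/2$, and call a frame *weak* for $v$ if $v$ violates fewer than $\mu/2$ of its equations. By Chernoff's bound, this has probability at most $e^{-\mu/8}$.

Draw $F=\lfloor K/\log^2K\rfloor$ independent frames, and put $W=\lceil32K\log K/\mu\rceil$. The set of equations satisfied by a vector is determined by a maximal linearly independent subset. It therefore has at most $(K^2+1)^K\le K^{3K}$ possible values. The probability that some dense vector has $W$ or more weak frames is at most
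$$K^{3K}2^Fe^{-W\mu/8}<1.$$
Fix frames for which this does not occur.

**The parameter.** Regard the variables as subtypes. Write each equation $e$ as $v(P_e^+)=v(P_e^-)$, with $P_e^+$ and $P_e^-$ disjoint. For a frame $f$, put $\sigma_f=\sum_{e\in f}x(P_e^+)$. Then $|\sigma_f|\le s+o(m)=o(m)$. Extend $x$ by adding:

- a set $T'$ of $m$ subtypes with value $-1$;
- for each frame $f$, a subtype $k_f$ with value $\lfloor\sigma_f\rfloor-\sigma_f$;
- one balancing subtype, whose value $o(m)$ makes the total zero;
- enough subtypes with value zero to bring the number to $K$.

Now $\|x\|_1=(2+o(1))m$. Define
$$\phi^*=\frac{x^+}{2m}+\omega\mathbf 1,\qquad\psi^*=\frac{x^-}{2m}+\omega\mathbf 1,\qquad\omega=\frac1K\Big(1-\frac{\|x\|_1}{4m}\Big)\ge\frac1{3K}.$$
These are probability vectors, and $\delta^*=x/(2m)$.

**The random sets.** Put $j_0=\lfloor m/2\rfloor$. Let $T_f$ consist of the members of $T$ not used by frame $f$, so that $|T_f|\ge m-s$. For an integer $0\le h\le m/5+2$, choose $f$ uniformly and let $S^{(h)}$ be the union of:

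- $P_e^+$ or $P_e^-$ for each $e\in f$, chosen by independent fair coins;
- a uniform $(j_0+h)$-subset of $T_f$;
- a fixed subset of $T'$ of size $j_0+\lfloor\sigma_f\rfloor$;
- the subtype $k_f$.

These parts are disjoint. The union is nonempty and omits the balancing subtype. Adding up the parts gives
$$|x(S^{(h)})-h|\le s\varepsilon.$$
Take $S_0=S^{(0)}$, and take $S_\gamma=S^{(h)}$ with $h=\lceil2\gamma m\rceil+1$. The second inequality in (3) yields (i).

For (ii), condition on everything except the coins. Then $v(S_0)$ is a constant plus $\sum_{e\in f}\xi_er_e$, where the $\xi_e$ are independent fair bits and the $r_e$ are the residuals of $v$. By the Littlewood–Offord inequality of Erdős [15], such a sum with $r$ nonzero coefficients takes any given value with probability at most $r^{-1/2}$. Hence, for dense $v$,
$$P(v(S_0)=0)\le W/F+(\mu/2)^{-1/2}=O(\mu^{-1/2}).$$
The first inequality in (3) yields (ii).

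For (iii), condition on the frame and the coins, and apply Lemma 5 on $T_f$. Here $M=(1-o(1))m$, $z\ge M-m/10$, and $j_0\le j\le0.7m+2$. Each step in $j$ changes the probability by at most
$$\frac{2+o(1)}{0.9\,m}\Big(\frac1{0.3}+\frac1{0.7}\Big)\le\frac{11}m.$$
There are at most $2\gamma m+2$ steps. □

## Appendix D

*Proof of Theorems 1 and 2.* Apply Theorem 4 with $\eta/2$, and write $\beta=K^{-(1-c)/2+\eta/2}$.

For each possible value $S$ of $S_0$, alter $\phi^*$ by moving mass $|\delta^*(S)|$ between one subtype in $S$ and one outside it, so as to obtain $\theta_S\in A_S$. The $\chi^2$ divergence of the altered vector from $\phi^*$ is at most $6K\cdot K^{-cK-4}$. The Kullback–Leibler divergence between the laws of the data is thus at most $6K^{-3}$. By Pinsker's inequality,
$$L(\theta_S,S)\le L(\theta^*,S)+1/K.$$

Generate data under $\theta^*$, and draw $\theta'$ from the report, independently of $S_0$ and $S_\gamma$. Write $\delta'=\phi'-\psi'$. Averaging the last inequality gives
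$$E\,L(\theta_{S_0},S_0)\le P(\delta'(S_0)=0)+1/K.\tag{4}$$

If $\|\theta'-\theta^*\|\le1/4$, then $\delta'$ has at most $m/2$ zeros in $T$ and is dense. By (ii), the right side of (4) is at most $\operatorname{miss}(R)+\beta+1/K$. This proves Theorem 1.

Applying (ii) or (iii) to each value of $\delta'$ also gives
$$E\,L(\theta_{S_0},S_0)\le E\,L(\theta^*,S_\gamma)+22\gamma+22/m+\beta+1/K.$$
Every pair on the left is null, and every pair on the right has shift at least $\gamma$. This proves Theorem 2. □

*Proof of Proposition 1.* As $v$ varies, the family $\{S:v(S)=0\}$ has at most $2^{K^2}$ values, since it is determined by $K$ spanning indicator vectors. Draw $K^4$ independent copies of each of $S_0$ and $S_\gamma$. By Hoeffding's inequality, the empirical frequencies of $v(S_0)=0$ and $v(S_\gamma)=0$ are within $1/K$ of their probabilities for all $v$, except with probability $4\cdot2^{K^2}e^{-2K^2}<1$. Fix such a sample and use its empirical laws in the preceding proof. The bounds change by at most $2/K$. □

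*Proof of Corollary 1.* The standard bound on multinomial probabilities, followed by Pinsker's inequality, shows that the observed counts have probability at most $\exp(-n\|\hat\theta-\theta'\|^2/4)$ under any $\theta'$. There are at most $(n+1)^{2K}$ pairs of count vectors, and they are equally likely under the uniform prior.

The posterior probability of $\|\theta'-\hat\theta\|>1/8$ is therefore at most $(n+1)^{2K}e^{n/500-n/256}$. Likewise, $P_\theta(\|\hat\theta-\theta\|>1/8)\le(n+1)^{2K}e^{-n/256}$. For $n\ge K^2$ and large $K$, it follows that $\operatorname{miss}(R)\le e^{-K}$. Apply Theorem 1 with $\eta/2$. □

## Appendix E

*Proof of Theorem 3(a).* Let $r=\lceil16/\gamma^2\rceil\le17/\gamma^2$. Report a point mass at the empirical frequencies of the first $r$ cells from each condition. Then $L(\theta,S)=P(Z_1=Z_2)$, where $Z_1\sim\text{Binomial}(r,\phi(S))$ and $Z_2\sim\text{Binomial}(r,\psi(S))$ are independent.

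Suppose $\delta(S)=0$. By Chebyshev's inequality, their common law puts mass at least $3/4$ on a set of at most $3\sqrt r$ integers. By Cauchy–Schwarz, $L\ge3/(16\sqrt r)\ge0.045\gamma$.

Suppose instead that $\delta(S)\ge\gamma$; the other sign is symmetric. The variable $Z=Z_1-Z_2$ has mean $\nu\ge r\gamma\ge2$ and variance at most $r/2$. Also, $Z+r$ is a sum of independent Bernoulli variables, and such sums are unimodal with a mode within $1$ of the mean [16]. Every integer in $[0,\nu/2]$ is therefore at least as probable as $0$. Thus
$$\frac\nu2\,P(Z=0)\le P(Z\le\nu/2)\le\frac{2r}{\nu^2},$$
and $L\le4/(r^2\gamma^3)\le\gamma/64$. The gap exceeds $\gamma/40$. □

*Proof of Theorem 3(b) and (c).* Run Algorithm 1 with $H=\lfloor K^{c'/2}\rfloor$. For (b), choose $\max\{0,c-\eta\}<c'<c$ and $J_0=\lceil\sqrt K/H\rceil+1$. For (c), choose $1<c'<c$ and $J_0=0$.

By Hoeffding's inequality and a union bound over subsets,
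$$\|\hat\theta-\theta\|\le2K/\sqrt n\tag{5}$$
except with probability $2^{K+1}e^{-K^2/2}\le e^{-K}$. Fix data satisfying (5).

**Accuracy.** In step 6, $\zeta$ sums to zero, so the output is a pair of probability vectors. Their difference is a nonzero multiple of $p'$. The output lies within $2\|\zeta\|_1\le4K(J_0+1)4^{-K}$ of $\hat\theta$. Hence every output, including one returned in step 3, is at distance less than $2^{-K}$ from $\theta$. This gives the bound on $\operatorname{miss}(R)$ and the bound on $L$ when $|\delta(S)|\ge2^{-K}$.

**Null sets.** Let $\delta(S)=0$. Replacing $S$ by its complement if necessary, assume $K\notin S$. Since $|\lambda|\le4^KKH^K$ and $c'<c$, inequality (5) gives $|\lambda\hat\delta(S)|<1/2$ for large $K$. Therefore
$$|p(S)|<|e(S)|+1/2.\tag{6}$$

There are at most $H^{K-1}$ groups, so $P(q'=q)\le1/K$. Set $e=0$ on that event. Given $U$, the map $q\mapsto q'$ is a permutation, so $(q',U)$ and $(q,U)$ have the same law. Each of $y_q$ and $y_{q'}$, measured from the center of their common cube, is thus uniform on a centered cube of side $1/H$. It follows that
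$$E\,e(S)^2\le4\cdot\frac{|S|}{12H^2}\le\frac K{3H^2}.\tag{7}$$

For (b), inequalities (6) and (7) show that $q'\ne q$ and $|p(S)|\le J_0$ with probability at least $2/3-1/K$. On this event, $p'(S)=0$ whenever $|V\cap S|=1$ and $J=-p(S)$. By (1),
$$L(\theta,S)\ge\frac{(1-e^{-K})(2/3-1/K)}{20(2J_0+1)\log K}\ge K^{-(1-c)/2-\eta}$$
for large $K$.

For (c), inequality (7) gives $P(|e(S)|\ge1/2)\le4K/(3H^2)=o(1)$. Outside this event, (6) forces the integer $p(S)$ to vanish. Hence $L(\theta,S)\ge1-o(1)$, uniformly over $S$ and $\theta\in A_S$. □
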